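\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\def\X{\mathbf X}
\def\I{\mathbf I}
\def\Hb{\mathbf H}
\def\Pb{\mathbf P}
\def\x{\mathbf x}
\def\y{\mathbf y}
\def\w{\mathbf w}
\def\rb{\mathbf r}
\def\cb{\mathbf c}
\def\zero{\mathbf 0}
\def\E{\mathbb E}
\def\R{\mathbb R}

\title{A double counting proof of the loss formula\\ for volume sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choose $d$ rows of a $d$-dimensional least squares problem with
probability proportional to their squared determinant, and fit them
exactly. Derezi\'nski and Warmuth proved that the expected loss of this
fit on all rows is at most $d+1$ times the optimum, with equality for
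inputs in general position. We prove this theorem in a few lines from
the normal equations and Cramer's rule. The proof needs no Cauchy-Binet
formula, no orthonormal basis and no induction, and it never computes
the normalization constant of the distribution. The same count shows
that the fit is unbiased and gives its exact expected loss when the
inputs are not in general position.
\end{abstract}

\section{Introduction}

The whole argument can be seen in one dimension. Take nonzero points
$x_1,\dots,x_n$, scaled so that $\sum_i x_i^2=1$, with responses
$y_1,\dots,y_n$. A learner draws index $i$ with probability $x_i^2$ and
uses the weight $y_i/x_i$. Why is its expected loss twice that of the
best weight $w^*$?

Let $r^i_j=y_j-x_jy_i/x_i$ be the residuals of the learner and
$r^*_j=y_j-x_jw^*$ the optimal ones. The learner's loss is
$\sum_j r^i_jr^i_j$. The optimal residuals are orthogonal to the inputs,
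so the optimum loss is $\sum_j r^i_jr^*_j$, whichever $i$ was drawn.
Average both expressions over $i$, and see what a single pair $\{i,j\}$
contributes. With $\Delta=x_iy_j-x_jy_i=x_ir^*_j-x_jr^*_i$, the
contributions are
\[
\underbrace{x_i^2\,r^i_jr^i_j+x_j^2\,r^j_ir^j_i}_{\text{to the expected loss}}
=2\Delta^2
\qquad\text{and}\qquad
\underbrace{x_i^2\,r^i_jr^*_j+x_j^2\,r^j_ir^*_i}_{\text{to the optimum loss}}
=\Delta^2 .
\]
The factor $2$ is present in each pair, so neither sum has to be
evaluated.

\paragraph{The loss formula in dimension $d$}
Let $\X\in\R^{n\times d}$ have rank $d$, let $\y\in\R^n$, and let $\w^*$
minimize $L(\w)=\|\X\w-\y\|^2$. For $S\subseteq\{1..n\}$, write $\X_S$
and $\y_S$ for the rows and responses indexed by $S$. \emph{Volume
sampling} draws a set $S$ of size $d$ with probability proportional to
$\det(\X_S)^2$, and the learner uses $\w^*(S)=\X_S^{-1}\y_S$. The main
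theorem of \citet{DW18} (Theorem 8 in the journal, 3.1 on arXiv) is
\[
\E[L(\w^*(S))]\le(d+1)\,L(\w^*),
\]
with equality when $\X$ is in \emph{general position}, that is, when any
$d$ of its rows are linearly independent. We prove both claims at once
by the argument above, with sets of size $d+1$ in place of pairs.

\paragraph{Further formulas from the same count}
One more line shows that $\E[\w^*(S)]=\w^*$. The count also explains the
factor $d+1$. For arbitrary $\X$, the factor is a weighted average of
the sizes of the minimal linearly dependent sets of rows. In general
position all of these sets have size $d+1$.

\paragraph{Related work}
We know of three earlier routes to the theorem (Table~\ref{tab}).
\citet{DW18} group the expected loss by sets of size $d+1$, as
\citet{DRVW06} had done for low-rank approximation. A leave-one-out
identity turns each term into a squared minor of the extended matrix
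$(\X,\y)$. They then apply Cauchy-Binet to both $(\X,\y)$ and $\X$, and
compare the two Gram determinants by the ``base $\times$ height''
formula.

The shortest earlier proof we know goes back to \citet{EZ60} in Monte
Carlo integration; see \citet{GBV19} and \citet{KL22}. It replaces $\X$
by an orthonormal basis of its column span, splits the excess loss into
$d$ coordinates, and writes each coordinate as a ratio of minors by
Cramer's rule. Cauchy-Binet then evaluates the normalization constant
and the $d$ sums of squared minors. The recent derivations of
\citet{RBS26} and \citet{HPMTC26} also invoke Cauchy-Binet.

The third route is due to \citet{CK24}, who analyze a sequential sampler
through a product of $d$ oblique projections. As \citet{E25} points out,
this yields the theorem once the sampler is identified with volume
sampling by a result of \citet{HKPV06}.

\begin{table}[t]
\centering\small
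\begin{tabular}{lll}
\toprule
Proof & Facts about determinants & Other steps\\
\midrule
Derezi\'nski--Warmuth & Cauchy-Binet, base $\times$ height
 & leave-one-out identity, regrouping\\
Ermakov--Zolotukhin & Cauchy-Binet, Cramer's rule
 & orthonormalizing, Pythagoras\\
Cortinovis--Kressner & law of the sequential sampler
 & orthonormalizing, induction\\
This paper & Cramer's rule & regrouping\\
\bottomrule
\end{tabular}
\caption{What each proof uses besides the normal equations.}
\label{tab}
\end{table}

The second route is also brief once Cauchy-Binet is granted, because
that formula performs the summation over all subsets. Our proof removes
this step, since it only compares two sums, $d+1$ terms at a time. Its
one fact about determinants is proved below in three sentences.

Two of its ideas are borrowed. The grouping of the expected loss is that
of \citet{DW18} and \citet{DRVW06}. Comparing bases that differ in one
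element, without evaluating their total weight, is how \citet{NS61}
proved Kirchhoff's network theorem \citep[see also][]{CCK12}. That
theorem concerns the mean and corresponds to our
Corollary~\ref{c:unbiased}. The step we have not seen elsewhere is to
write the \emph{optimum} loss as an expected inner product of two
residual vectors, so that the same grouping applies to both sides of the
loss formula.

\paragraph{Outline of the paper}
Section~\ref{s:loss} contains the complete proof of the theorem.
Section~\ref{s:more} derives the further formulas, and
Section~\ref{s:concl} concludes.

\section{Expected loss from dimension many responses}
\label{s:loss}

\begin{theorem}[\citealp{DW18}]
\label{t:loss}
Let $\X\in\R^{n\times d}$ have rank $d$, let $\y\in\R^n$, and let $S$ be
a volume sampled set of size $d$. Then
\[
\E[L(\w^*(S))]\le(d+1)\,L(\w^*).
\]
Equality holds if $\X$ is in general position.
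\end{theorem}

Throughout, $S$ and $T$ denote subsets of $\{1..n\}$ of sizes $d$ and
$d+1$, and $T_{-j}=T\setminus\{j\}$. The rows of $\X$ are $\x_j^\top$.
We write $P(S)=\det(\X_S)^2/Z$, where $Z>0$ is whatever makes the
probabilities sum to one. If $P(S)=0$, we give $\w^*(S)$ an arbitrary
value. The residual vectors are
\[
\rb^*=\y-\X\w^*\qquad\text{and}\qquad\rb^S=\y-\X\w^*(S).
\]

\subsection{Two facts from linear algebra}

The normal equations say that $\rb^*$ is orthogonal to the column span
of $\X$. This span contains $\rb^S-\rb^*$, so
\begin{equation}
\label{e:normal}
\sum_{j=1}^n r^S_j\,r^*_j=\|\rb^*\|^2=L(\w^*)\qquad\text{for every }S.
\end{equation}

Cramer's rule says that for every $T$ there are numbers $c_j$, $j\in T$,
with
\begin{equation}
\label{e:cramer}
\sum_{j\in T}c_j\,\x_j=\zero\qquad\text{and}\qquad c_j^2=P(T_{-j}).
\end{equation}
To see this, append to $\X_T$ a copy of any one of its columns, and
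expand the resulting zero determinant along the new column. The
cofactors are $\pm\det(\X_{T_{-j}})$, and they do not depend on which
column was copied. Dividing them by $\sqrt Z$ gives the $c_j$.

\subsection{Double counting (proof of Theorem \ref{t:loss})}

Average the identity $L(\w^*(S))=\sum_jr^S_jr^S_j$ and the identity
\eqref{e:normal} over $S$. The sampled rows are fitted exactly, so the
terms with $j\in S$ vanish:
\[
\E[L(\w^*(S))]=\sum_S\sum_{j\notin S}P(S)\,r^S_j\,r^S_j,
\qquad\qquad
L(\w^*)=\sum_S\sum_{j\notin S}P(S)\,r^S_j\,r^*_j .
\]
Group the terms of both sums by $T=S\cup\{j\}$, and fix one $T$. By
\eqref{e:cramer}, the number
\[
\Delta_T=\sum_{i\in T}c_i\,(y_i-\x_i^\top\w)
\qquad\text{is the same for all }\w\in\R^d .
\]
Let $j\in T$ and $S=T_{-j}$, so that $P(S)=c_j^2$. If $c_j\ne0$, then
the choice $\w=\w^*(S)$ gives $\Delta_T=c_jr^S_j$. Hence, whether or not
$c_j$ is zero,
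\begin{equation}
\label{e:key}
P(S)\,r^S_j=c_j\Delta_T .
\end{equation}
In the first sum, the term $(S,j)$ therefore equals $\Delta_T^2$ if
$c_j\neq0$, and $0$ otherwise. In the second sum, the whole group adds
up to $\Delta_T\sum_{j\in T}c_jr^*_j$, which is $\Delta_T^2$ by the
choice $\w=\w^*$. Thus
\begin{equation}
\label{e:exact}
\E[L(\w^*(S))]=\sum_T m_T\,\Delta_T^2,
\qquad\qquad
L(\w^*)=\sum_T\Delta_T^2,
\end{equation}
where $m_T$ counts the $j\in T$ with $P(T_{-j})>0$. We always have
$m_T\le d+1$, and in general position $m_T=d+1$ for every $T$. \qed

\section{Further expectation formulas}
\label{s:more}

Nothing in this section is needed for Theorem~\ref{t:loss}. Let
$\cb_T\in\R^n$ be the vector of coefficients from \eqref{e:cramer},
padded with zeros. It does not depend on $\y$, and it satisfies
$\X^\top\cb_T=\zero$ and $\Delta_T=\cb_T^\top\y$.

\subsection{Unbiasedness}

The following result is classical \citep{EZ60,BT90}.

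\begin{corollary}
\label{c:unbiased}
In the setting of Theorem~\ref{t:loss}, $\E[\w^*(S)]=\w^*$.
\end{corollary}

\begin{proof}
The same grouping and \eqref{e:key} give
$\E[\rb^S]=\sum_T\Delta_T\,\cb_T$. Hence $\X^\top\E[\rb^S]=\zero$, which
says that $\E[\w^*(S)]$ solves the normal equations.
\end{proof}

\subsection{The exact factor without general position}

A \emph{circuit} of $\X$ is a minimal set of indices whose rows are
linearly dependent.

\begin{corollary}
\label{c:circuit}
In the setting of Theorem~\ref{t:loss} with $n>d$, let $g$ and $h$ be
the smallest and the largest size of a circuit of $\X$. Then
\[
g\,L(\w^*)\le\E[L(\w^*(S))]\le h\,L(\w^*).
\]
Moreover, equality holds in Theorem~\ref{t:loss} for all $\y$ only if
$\X$ is in general position.
\end{corollary}

\begin{proof}
If $m_T=0$, then $\Delta_T=0$. Otherwise $\X_T$ has rank $d$, so $\cb_T$
is the only dependence among its rows up to scaling. The support of
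$\cb_T$ is then a circuit of size $m_T$, and the bounds follow from
\eqref{e:exact}.

Now suppose that some set of size $d$ has probability zero. Transform it
into a set of positive probability by swapping one index at a time. At
some swap the probability turns positive, and the union $T$ of the two
sets involved has $1\le m_T\le d$. For $\y=\cb_T$ we get
$\Delta_T=\|\cb_T\|^2>0$, so by \eqref{e:exact} the inequality of
Theorem~\ref{t:loss} is strict.
\end{proof}

For instance, if every row is a standard basis vector, then all circuits
have size $2$, and the factor is $2$ in any dimension. The corollary
also accounts for a discontinuity observed by \citet{DW18}. Their
example has the rows $(1,1+\epsilon)$, $(1,1)$ and $(1,0)$, whose only
dependence is
\[
\x_1-(1+\epsilon)\,\x_2+\epsilon\,\x_3=\zero .
\]
It involves three rows when $\epsilon>0$ and two when $\epsilon=0$, so
the factor jumps from $3$ to $2$.

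\subsection{Matrix form of the identities}

Let $\I_S$ be the diagonal matrix with ones at the indices in $S$ and
zeros elsewhere, and let $^+$ denote the pseudoinverse. Then
$\w^*=\X^+\y$, and $\w^*(S)=(\I_S\X)^+\y$ when $P(S)>0$. The matrices
that map responses to predictions are $\Pb_\X=\X\X^+$ and
$\Hb_S=\X(\I_S\X)^+$. We recover two matrix formulas of \citet{DW18} for
sample size $d$, with an exact expression for the second one.

\begin{corollary}
In the setting of Theorem~\ref{t:loss},
\[
\E[(\I_S\X)^+]=\X^+
\qquad\text{and}\qquad
\E[\Hb_S^\top\Hb_S]-\Pb_\X=\sum_T(m_T-1)\,\cb_T\cb_T^\top
\preceq d\,(\I-\Pb_\X),
\]
with equality if $\X$ is in general position.
\end{corollary}

\begin{proof}
The first formula restates Corollary~\ref{c:unbiased}, since $\y$ is
arbitrary. The two identities \eqref{e:exact} equate quadratic forms in
$\y$, so the corresponding symmetric matrices agree:
\[
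\E[(\I-\Hb_S)^\top(\I-\Hb_S)]=\sum_Tm_T\,\cb_T\cb_T^\top,
\qquad\qquad
\I-\Pb_\X=\sum_T\cb_T\cb_T^\top .
\]
Subtract the second from the first and use $\E[\Hb_S]=\Pb_\X$. Finally,
$m_T-1\le d$, with equality in general position.
\end{proof}

\section{Conclusions}
\label{s:concl}

The loss formula rests on one property of volume sampling: on any $d+1$
rows, the square roots of the leave-one-out probabilities are, up to
sign, the coefficients of a linear dependence. Given this property, the
formula holds separately for each set of $d+1$ rows, and the factor
counts the rows that take part in the dependence. For samples of size
$s>d$, \citet{RBS26} obtain the sharp factor $1+d\,\frac{n-s}{n-d}$ from
the moments at size $d$. It would be interesting to have a refinement of
their bound in terms of circuits, like Corollary~\ref{c:circuit}.

\end{document}
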